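# Joint Source-Channel Coding When Entropy and Capacity May Be Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stationary memoryless source with a countable alphabet and a stationary memoryless channel with abstract alphabets, used without feedback or input cost. If the entropy and the capacity are both infinite, the traditional separation theorem does not say whether the source can be sent with vanishing block error probability. For every *nonuniform* source, every such channel and every transmission rate, we give a single-letter condition that is both necessary and sufficient. No moment assumption is made. It follows, for channels of positive capacity, that Shannon's ratio $C/H$ is to be replaced by the lower limit of the ratio of Rényi capacity to Rényi entropy as the orders tend to one, provided that an explicit tail condition holds. If the tail condition fails, no positive rate is achievable. For $\varepsilon$-transmissibility, we show that i.i.d. inputs, chosen according to the block length and the self-information of the source word, are asymptotically optimal up to an arbitrarily small relative change in the information threshold. Examples include a closed-form limiting error probability for a heavy-tailed pair, and two channels that each carry a given source at no positive rate but together carry it at every rate.

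## 1 Introduction

A memoryless source of entropy $H$ can be sent over a memoryless channel of capacity $C$ at $r$ source letters per channel use if $rH<C$, and cannot if $rH>C$ (Shannon [1]). Vembu, Verdú and Steinberg [2] and Han [3] extended this separation theorem to general sources and channels by comparing information spectra.

Han allows a *countably infinite* source alphabet and *abstract* channel alphabets. Thus $H=C=\infty$ may occur even for a stationary memoryless pair. It does occur for the source with probabilities proportional to $1/(v\log^2v)$ and an additive noise channel on the circle whose noise has differential entropy $-\infty$. For such a pair the separation theorems in [3, Section 6] give no information. The spectral conditions in [3, Section 4] remain valid, but they range over all $n$-letter inputs and all threshold sequences.

This raises the following question. *Which sources of infinite entropy can be sent over which channels of infinite capacity, and what takes the place of $C/H$?*

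The answer involves the Rényi entropy $H_{1+s}$ and the Rényi capacity $C_{1/(1+s)}$. We prove that a nonuniform stationary memoryless source is transmissible at rate $r$ over a stationary memoryless channel if and only if

$$
\lim_{s\downarrow0}\ \frac{\sup_{0<\rho\le s}\ \rho\,\bigl(C_{1/(1+\rho)}-rH_{1+\rho}\bigr)}{s\,(H_{1+s}-H_{1+2s})}=\infty. \tag{1.1}
$$

This decides every rate, including the critical one. If $C>0$, the supremum of the achievable rates is

$$
\liminf_{s\downarrow0}\frac{C_{1/(1+s)}}{H_{1+s}} \tag{1.2}
$$

when the source letters of probability below $e^{-1/s}$ have total probability $o(sC_{1/(1+s)})$, and it is zero otherwise. Uniform sources are excluded. They have finite entropy, so Shannon's theorem decides all rates for them except $r=C/H$, which we do not treat.

The closest earlier work is of three kinds. First, Augustin [4] proved a sphere packing bound for product channels that allows infinite capacity, and Nakiboğlu [5] improved its prefactor from $e^{-O(\sqrt n)}$ to an inverse polynomial in the block length $n$. These lower bounds tend to zero, so they cannot show that a source is not transmissible. We follow their use of Rényi centers, but obtain a lower bound independent of $n$. Second, the critical rate has been studied through the normal approximation [6], [7], [8]. Baghali Khanian, Hayashi, Leung, Salek and Smith [9] recently allowed arbitrary input sets and non-Gaussian source spectra. All these results assume finite capacity and work on the scale $\sqrt n$. Third, Kesten and Maller [10] characterized the random walks that tend to $+\infty$ in probability, by a ratio of a truncated mean to a tail. Condition (1.1) has a similar shape. In our problem, however, no step distribution is given in advance, since the input may have memory and may change with $n$. To our knowledge, neither (1.1) nor (1.2) has appeared before.

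Section 2 fixes the notation, and Section 3 proves three lemmas. Section 4 establishes (1.1). Section 5 reduces the $\varepsilon$-transmissibility conditions of [3] to i.i.d. inputs for memoryless pairs, at the price of an arbitrarily small relative slack in the threshold. Section 6 derives (1.2) and gives examples.

## 2 Basic Notation and Definitions

Logarithms are natural. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### 2.1 Memoryless Sources

The source consists of independent copies of a random variable $V$ with a countable alphabet. Put $h=-\log P_V(V)$ and $H=\mathbb Eh\in[0,\infty]$. The source is *nonuniform* if $h$ is not almost surely constant. This is automatic when $V$ has infinite support. The self-information $S_k=-\log P_{V^k}(V^k)$ is a sum of $k$ independent copies of $h$. For $s\ge0$ define

$$
F(s)=-\log\mathbb Ee^{-sh}=sH_{1+s},\qquad D(s)=2F(s)-F(2s).
$$

The function $F$ is finite, continuous and concave, with $F(0)=0$. Moreover,

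$$
e^{D(s)}-1=\frac{\operatorname{Var}(e^{-sh})}{(\mathbb Ee^{-sh})^2}. \tag{2.1}
$$

### 2.2 Memoryless Channels

A channel is a family of probability measures $W(\cdot|x)$ on a measurable space $\mathcal Y$, indexed by an arbitrary set $\mathcal X$. Its memoryless extension is $W^n$. An *input distribution* $P$ always has finite support. We write $w_x$ for the density of $W(\cdot|x)$ with respect to a measure $\mu$ dominating the letters in use, and $\mathbb E_x$ for expectation under $W(\cdot|x)$. Put

$$
q_P=\sum_xP(x)w_x,\qquad i_P(x;y)=\log\frac{w_x(y)}{q_P(y)} .
$$

For $0\le\rho\le1$, Gallager's function is

$$
E_0(\rho,P)=-\log\int\Bigl(\sum_xP(x)w_x^{1/(1+\rho)}\Bigr)^{1+\rho}d\mu,\qquad E_0(\rho)=\sup_PE_0(\rho,P).
$$

The function $E_0(\cdot,P)$ is concave and nondecreasing. It vanishes at zero, where its slope is the mutual information [11], [5]. Hence $E_0$ is nondecreasing, and

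$$
C(\rho):=E_0(\rho)/\rho=C_{1/(1+\rho)}
$$

is nonincreasing and tends to the capacity $C\in[0,\infty]$ as $\rho\downarrow0$.

If $Y$ has density $w$ and $q$ is any probability density, then

$$
\mathbb E\frac{q(Y)}{w(Y)}\le1,\qquad \Pr\Bigl\{\log\frac{w(Y)}{q(Y)}\le-u\Bigr\}\le e^{-u}. \tag{2.2}
$$

### 2.3 Joint Source-Channel Coding

Fix $r>0$ and put $k=\lfloor rn\rfloor$. A code consists of an encoder $\mathcal V^k\to\mathcal X^n$ and a measurable decoder $\mathcal Y^n\to\mathcal V^k$. Let $\varepsilon_n(r)$ be the infimum, over all codes, of the probability that the decoded word differs from $V^k$.

**Definition 2.1.** The source is *transmissible at rate $r$* if $\varepsilon_n(r)\to0$. It is *$\varepsilon$-transmissible at rate $r$* if $\limsup_n\varepsilon_n(r)\le\varepsilon$. We write $r^*$ for the supremum of the rates at which it is transmissible, with $r^*=0$ if there are none.

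We use two known direct bounds.

*Gallager's bound* [11, Chapters 5 and 7]. For every $P$ and $0<\rho\le1$, a message with at most $M$ values and any distribution can be sent over $W^n$ with error probability at most

$$
M^\rho e^{-nE_0(\rho,P)}. \tag{2.3}
$$

*Han's bound* [3, Lemma 3.1]. For every input $X^n$ with $V^k\to X^n\to Y^n$ and every $\gamma>0$,

$$
\varepsilon_n(r)\le\Pr\Bigl\{\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}\le S_k+\gamma\Bigr\}+e^{-\gamma}. \tag{2.4}
$$

## 3 Fundamental Lemmas

The first lemma shows that $kD(s)$ measures the spread of the entropy spectrum on the scale $1/s$.

**Lemma 3.1 (Spread of the entropy spectrum).** Let the source be nonuniform.

1) $D$ is continuous and strictly increasing, $D(0)=0$, and $D(s)/s^2$ is bounded away from zero on $(0,1]$.

2) If $0<\rho\le s$, then $F(\rho)\le\rho F(s)/s+D(s)$.

3) Let $0<\sigma\le1/8$. If $k\to\infty$ and $s\to0$ with $kD(s)\to\log(1+\sigma^2)$, then

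$$
\liminf\ \Pr\{sS_k\ge kF(s)+\sigma/2\}>0 .
$$

*Proof:* 1) Since $h$ is not constant, $F$ is strictly concave. Thus $D'(s)=2(F'(s)-F'(2s))>0$ for $s>0$. Take two letters with distinct positive probabilities $p_1,p_2$. Then $\operatorname{Var}(e^{-sh})\ge p_1p_2(p_1^s-p_2^s)^2$, and (2.1) gives the lower bound.

2) Sum the identity $F(u)/u-F(2u)/(2u)=D(u)/(2u)$ over those $u=\rho,2\rho,4\rho,\dots$ that are less than $s$. Since $F(u)/u$ is nonincreasing, this gives $F(\rho)/\rho-F(s)/s\le D(s)/\rho$.

3) The variable $\xi=\exp(kF(s)-sS_k)$ has mean one and variance $\sigma_k^2=e^{kD(s)}-1\to\sigma^2$. It is a product of $k$ independent copies of $1+\zeta=e^{F(s)-sh}$, where $\mathbb E\zeta=0$ and $\zeta\le\tau:=e^{F(s)}-1\to0$. Therefore

$$
\mathbb E(1+\zeta)^3\le1+(3+\tau)\mathbb E\zeta^2\le(1+\mathbb E\zeta^2)^{3+\tau}.
$$

It follows that $\mathbb E\xi^3\le(1+\sigma_k^2)^{3+\tau}$, and so $\mathbb E(\xi-1)^3\le3\sigma^4+\sigma^6+o(1)$.

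Put $X=(1-\xi)/\sigma_k$. Then $\mathbb EX=0$, $\mathbb EX^2=1$, and eventually $\mathbb EX^3\ge-1/2$. Hence

$$
\mathbb E\bigl[(X-\tfrac12)(X+1)^2\bigr]=\mathbb EX^3+1\ge\tfrac12 .
$$

The integrand is nonpositive when $X\le1/2$, and it is at most $(1+1/\sigma_k)^3$ because $X\le1/\sigma_k$. So $\Pr\{X>1/2\}$ stays away from zero. On this event $-\log\xi>-\log(1-\sigma_k/2)$, which eventually exceeds $\sigma/2$. $\Box$

The next lemma is the main tool for the converse.

**Lemma 3.2 (A converse independent of the block length).** Let $b=E_0(1)<\infty$ and $B\ge0$. There are $p>0$ and $n_0$, depending only on $b$ and $B$, with the following property. Suppose that $n\ge n_0$ and that $c$ satisfies

$$
nC(t)\le c+B/t\qquad(0<t\le1), \tag{3.1}
$$

$$
nC\Bigl(\frac1{4\log n}\Bigr)\le c-5\log n. \tag{3.2}
$$

Let the message $U$ take finitely many values, each with probability at most $e^{-c}$. Then every code for $U$ over $W^n$ has error probability at least $p$.

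**Remark 3.1.** Condition (3.1) says that Gallager's bound for $e^c$ messages is at least $e^{-B}$. The lemma then keeps the true error probability away from zero, even if $C=\infty$. The use of Rényi centers, with an order selected for each codeword by continuity, comes from Augustin's method [4], [5]. Here the order is selected so as to fix a variance, which avoids a prefactor depending on $n$. $\Box$

*Proof of Lemma 3.2:* Let $\mathcal A$ be the finite set of letters used by the code, and take $\mu=\sum_{x\in\mathcal A}W(\cdot|x)$. Put $C_{\mathcal A}(t)=\min\{C(t),\log|\mathcal A|\}$. We assume $\log n\ge2$.

*Step 1: a path of output densities.* For $0<t\le1/2$ put $\rho=t/(1-t)$. Choose $P$ on $\mathcal A$ to minimize

$$
\Phi=\int g^{1+\rho}d\mu,\qquad g=\sum_xP(x)w_x^{1-t}.
$$

We have $\Phi\ge e^{-E_0(\rho)}\ge e^{-\rho C(t)}$, and also $\Phi\ge\sum_xP(x)^{1+\rho}\ge|\mathcal A|^{-\rho}$. Differentiating toward the point mass at $x\in\mathcal A$ gives $\int w_x^{1-t}g^\rho d\mu\ge\Phi$. Thus the probability density $q_t=g^{1+\rho}/\Phi$ satisfies

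$$
\mathbb E_x(q_t/w_x)^t\ge\Phi^{1-t}\ge e^{-tC_{\mathcal A}(t)}\qquad(x\in\mathcal A).
$$

Put $t_l=2^{-l}/\log n$ for $l\ge0$. Define $q^{(t_l)}=q_{t_{l+1}}$, and interpolate linearly in $t$ on each interval $[t_{l+1},t_l]$. Then $q^{(t)}$ is a mixture of two densities $q_u$ with $t/4\le u\le t$. Monotonicity of power means and concavity of $z\mapsto z^t$ give

$$
\mathbb E_x(q^{(t)}/w_x)^t\ge e^{-tC_{\mathcal A}(t/4)}\qquad(x\in\mathcal A,\ 0<t\le t_0). \tag{3.3}
$$

*Step 2: truncation.* Fix a codeword $(x_1,\dots,x_n)$, with outputs $Y_1,\dots,Y_n$. Put

$$
R_j=\min\Bigl\{\Bigl(\frac{q^{(t)}(Y_j)}{w_{x_j}(Y_j)}\Bigr)^t,\ e^3\Bigr\},\qquad \xi_j=\frac{R_j}{\mathbb ER_j},\qquad \xi=\prod_{j=1}^n\xi_j .
$$

By (2.2), the truncation lowers the mean by at most $\int_{e^3}^\infty u^{-\log n}du\le e^3n^{-3}$. Also $tC(t/4)=4E_0(t/4)\le4b$. So (3.3) gives, for $n$ large in terms of $b$,

$$
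\prod_j\mathbb ER_j\ge\tfrac12e^{-ntC(t/4)},\qquad 0\le\xi_j\le\Lambda:=2e^{3+4b}. \tag{3.4}
$$

Let $v(t)=\sum_j\operatorname{Var}\xi_j$, so that $\mathbb E\xi=1$ and $\mathbb E\xi^2\le e^{v(t)}$. The function $v$ is continuous on $(0,t_0]$ by bounded convergence. From (2.2) and (3.3) we get $\mathbb E(R_j-1)^2\le2-2|\mathcal A|^{-t}$. Hence $v(t)\to0$ as $t\downarrow0$.

*Step 3: choice of the order.* Put $T=2e^{4B+3}$ and $v_0=4\Lambda\log(4T)$. We claim that some $t\in(0,t_0]$, depending on the codeword, satisfies

$$
\Pr\Bigl\{\prod_jR_j\ge e^{3-tc}\Bigr\}\ge\tfrac14e^{-v_0}. \tag{3.5}
$$

If $v(t_0)\le v_0$, take $t=t_0$. Since $\mathbb E[\xi;\xi\ge1/2]\ge1/2$, the Cauchy–Schwarz inequality gives $\Pr\{\xi\ge1/2\}\ge e^{-v_0}/4$. On this event, (3.2) and (3.4) give $\prod_jR_j\ge e^{5-tc}/4\ge e^{3-tc}$.

Otherwise choose $t$ with $v(t)=v_0$. Since

$$
\mathbb E\sqrt{\xi_j}=1-\tfrac12\mathbb E(\sqrt{\xi_j}-1)^2\le1-\frac{\operatorname{Var}\xi_j}{8\Lambda},
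$$

we have $\mathbb E\sqrt\xi\le(4T)^{-1/2}$. Thus $\mathbb E[\xi;\xi<T]\le\sqrt T\,\mathbb E\sqrt\xi\le1/2$, and Cauchy–Schwarz gives $\Pr\{\xi\ge T\}\ge e^{-v_0}/4$. On this event, (3.1) and (3.4) give $\prod_jR_j\ge\frac12Te^{-tc-4B}=e^{3-tc}$. This proves (3.5).

*Step 4: comparison with the decoding sets.* On the event in (3.5) for the message $u$,

$$
P_U(u)\prod_jw_{x_j}(y_j)\le e^{-3/t}\prod_jq^{(t)}(y_j).
$$

The decoding sets are disjoint. So the probability that this event occurs and decoding is correct is at most

$$
\int\sup_{0<t\le t_0}e^{-3/t}\prod_jq^{(t)}(y_j)\,d\mu^n. \tag{3.6}
$$

On $[t_{l+1},t_l]$ we have $e^{-3/t}\le n^{-3\cdot2^l}$, and $q^{(t)}=(1-\lambda)q+\lambda q'$ for two fixed densities $q,q'$. Expand the product and use $\lambda^m(1-\lambda)^{n-m}\le\binom nm^{-1}$. This shows that the supremum of the product over $\lambda$ has integral at most $n+1$. Hence (3.6) is at most $(n+1)\sum_ln^{-3\cdot2^l}\le4/n^2$.

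The error probability is therefore at least $e^{-v_0}/4-4/n^2$, and we may take $p=e^{-v_0}/8$. $\Box$

The last lemma is needed only for $\varepsilon$-transmissibility. Define

$$
e_n(c)=\inf_P\ \Pr\Bigl\{\sum_{j=1}^ni_P(X_j;Y_j)\le c\Bigr\}, \tag{3.7}
$$

where the $X_j$ are i.i.d. with distribution $P$. This function is nondecreasing in $c$.

**Lemma 3.3 (Reduction to i.i.d. inputs).** For every channel, $0<\eta<1$ and $\beta>0$, there is a sequence $\theta_n\to0$ with the following property. Let $c\ge\beta n$, and let $U$ take finitely many values, each with probability at most $e^{-c}$. Then every code for $U$ over $W^n$ has error probability at least $e_n((1-\eta)c)-\theta_n$.

**Remark 3.2.** The method of types is not available for an abstract alphabet. We classify codewords instead by finitely many values of a Laplace transform of their information density. The proof also uses the converse with an auxiliary output distribution [12], [13], the classical Poisson approximation of an infinitesimal array, and an information increment argument like that in [14]. $\Box$

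*Proof of Lemma 3.3:* Consider codes along a sequence $n\to\infty$, with $c=c_n\ge\beta n$ and error probabilities tending to some $\varepsilon$. It suffices to prove that $\liminf e_n((1-\eta)c)\le\varepsilon$. Passing to a subsequence, assume that $n/c\to\lambda\in[0,1/\beta]$.

*Step 1: preliminary reductions.* Put $a(t)=\sup_P\mathbb E[1-e^{-ti_P^+}]$. For $0<t\le1$ we have $(e^{-tz}-1)^+\le te^{-z}$. So (2.2) gives $\inf_P\mathbb Ee^{-ti_P}\le1-a(t)+t$, and by Markov's inequality

$$
e_n(c)\le\exp\{1-na(1/c)+n/c\}.
$$

We are done if $na(1/c)$ is unbounded, so assume that $na(1/c)\le A$. If $\lambda>0$, Fatou's lemma then gives $\mathbb Ei_P^+\le A/\lambda$ for every $P$. Thus either $\lambda=0$ or $C<\infty$.

Fix $\theta>0$, put $\alpha=\eta/4$, and choose $T>0$ with $e^{-T}\le\theta\alpha\beta$. By the Weierstrass theorem there is a polynomial $f$ such that, for all $z\ge0$,

$$
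\mathbf 1\{z\le1+\lambda T-\tfrac53\alpha\}\le f(e^{-z})\le\mathbf 1\{z\le1+\lambda T-\tfrac43\alpha\}+\theta. \tag{3.8}
$$

Let $d$ be its degree. Choose $\delta>0$ so that $\delta$ times the sum of the absolute values of its coefficients is at most $\theta$.

*Step 2: classification of the codewords.* Let $(X_j,Y_j)$ be the inputs and outputs of the code. Let $(X,Y)$ be the pair at an independent, uniformly chosen time. A *label* is a function $J$ of $U$. Let $P_J$ be the conditional distribution of $X$ given $J$, and let $q_J$ be its output density. Define the following quantities, which depend on $J$:

$$
Z(x,y)=\log\frac{w_x(y)}{q_J(y)},\qquad \zeta=\frac{(Z+T)^+}{c},\qquad g_l(x)=\mathbb E_x[1-e^{-l\zeta(x,Y)}],\qquad \Gamma_l=\sum_{j=1}^ng_l(X_j).
$$

Refine $J$ to the label

$$
J'=\bigl(J,\lfloor e^{-\Gamma_1}/\delta\rfloor,\dots,\lfloor e^{-\Gamma_d}/\delta\rfloor\bigr).
$$

We can choose $J$, with a number $N$ of values bounded independently of $n$, so that for large $n$

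$$
nI(J';Y|J)\le\theta\alpha c. \tag{3.9}
$$

If $\lambda=0$, a constant $J$ will do, since $I(J';Y|J)\le d\log(1+1/\delta)$. If $C<\infty$, start with a constant label and refine it $\lfloor C/(\theta\alpha\beta)\rfloor+1$ times. The successive values of $I(J';Y|J)$ sum to at most $I(X;Y)\le C$, so one of them is at most $\theta\alpha\beta$.

Fix such a $J$, and write $Z_j,\zeta_j$ for the values of $Z,\zeta$ at $(X_j,Y_j)$. If $\sum_jZ_j\le(1-\alpha)c$, then

$$
P_U(U)\prod_jw_{X_j}(Y_j)\le e^{-\alpha c}\prod_jq_J(Y_j).
$$

Integrating over the decoding sets shows that this event and correct decoding occur together with probability at most $Ne^{-\alpha c}$. Since $\sum_jZ_j\le c\sum_j\zeta_j-nT$, we obtain

$$
\Pr\Bigl\{\sum_j\zeta_j\le1+\lambda T-\tfrac43\alpha\Bigr\}\le\varepsilon+o(1). \tag{3.10}
$$

*Step 3: no single letter matters.* We have $n\mathbb Eg_1(X)\le A+T/\beta$. Fix $\kappa>0$. For large $n$, the set $\{x:g_1(x)>\kappa\}$ has $P_J$-probability less than $n^{-2}$ for every value of $J$. Otherwise, conditioning $P_J$ on this set would give an input $P$ with $q_P\le n^2q_J$, hence $i_P\ge Z-2\log n$. This would imply

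$$
A/n\ge a(1/c)\ge\kappa-(2\log n+T)/c,
$$

which is false for large $n$. Thus $n\mathbb Eg_1(X)^2\le\kappa(A+T/\beta)+1/n$. As $\kappa$ is arbitrary, $n\mathbb Eg_1(X)^2\to0$.

Since $g_l\le lg_1$ and $|1-g-e^{-g}|\le g^2$ for $g\in[0,1]$, it follows for $1\le l\le d$ that

$$
\mathbb Ee^{-l\sum_j\zeta_j}=\mathbb E\prod_j(1-g_l(X_j))=\mathbb Ee^{-\Gamma_l}+o(1). \tag{3.11}
$$

*Step 4: the i.i.d. input.* Given $J'$, draw $\tilde X_1,\dots,\tilde X_n$ independently from $P_{J'}$, with outputs $\tilde Y_j$. Let $\tilde Z_j,\tilde\zeta_j$ be the values of the same functions $Z,\zeta$ at these pairs. Then

$$
\mathbb E\bigl[e^{-l\sum_j\tilde\zeta_j}\bigm|J'\bigr]=\Bigl(1-\frac{\mathbb E[\Gamma_l|J']}n\Bigr)^n=e^{-\mathbb E[\Gamma_l|J']}+O(1/n),
$$

with an absolute implied constant. By the definition of $J'$, the last exponential differs from $e^{-\Gamma_l}$ by at most $\delta$. In view of (3.11), the first $d$ moments of $e^{-\sum\zeta_j}$ and $e^{-\sum\tilde\zeta_j}$ differ by at most $\delta+o(1)$. So (3.8) and (3.10) give

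$$
\Pr\Bigl\{\sum_j\tilde\zeta_j\le1+\lambda T-\tfrac53\alpha\Bigr\}\le\varepsilon+2\theta+o(1). \tag{3.12}
$$

Finally,

$$
\sum_ji_{P_{J'}}(\tilde X_j;\tilde Y_j)=c\sum_j\tilde\zeta_j-nT-\sum_j(\tilde Z_j+T)^--\sum_j\log\frac{q_{J'}(\tilde Y_j)}{q_J(\tilde Y_j)}.
$$

By (2.2), the sum of the negative parts has mean at most $ne^{-T}\le\theta\alpha c$. The last sum has mean $nI(J';Y|J)\le\theta\alpha c$, and its negative part has mean at most one by (2.2). Each of these two sums therefore exceeds $\alpha c$ with probability at most $\theta+o(1)$.

Together with (3.12), this shows that the left side is at most $(1-4\alpha)c$ with probability at most $\varepsilon+4\theta+o(1)$. Some value of $J'$ does at least as well as the average, so $e_n((1-\eta)c)\le\varepsilon+4\theta+o(1)$. Let $\theta\downarrow0$. $\Box$

## 4 Theorems on Transmissibility

Define

$$
G_r(s)=\sup_{0<\rho\le s}\,[E_0(\rho)-rF(\rho)].
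$$

Since $D(s)=2s(H_{1+s}-H_{1+2s})$, condition (1.1) is the same as

$$
\lim_{s\downarrow0}\frac{G_r(s)}{D(s)}=\infty. \tag{4.1}
$$

**Theorem 4.1 (Direct theorem).** Let the source be stationary, memoryless and nonuniform, and let the channel be stationary and memoryless. If (4.1) holds, then the source is transmissible at rate $r$ by separate source and channel coding.

*Proof:* Fix $\delta>0$. For large $n$ define $s_n$ by $nD(s_n)=\delta$. Then $s_n\to0$ and $nG_r(s_n)\to\infty$. Choose $\rho=\rho_n\in(0,s_n]$ with $n[E_0(\rho)-rF(\rho)]\to\infty$.

The variable $\exp(kF(\rho)-\rho S_k)$ has mean one and variance at most $e^{r\delta}-1$. Put $c=(kF(\rho)+\log2)/\rho$. Chebyshev's inequality gives $\Pr\{S_k>c\}\le4(e^{r\delta}-1)$.

At most $e^c$ source words have self-information at most $c$. Number these words and send the number by a channel code. By (2.3),

$$
\varepsilon_n(r)\le4(e^{r\delta}-1)+2e^{-n[E_0(\rho)-rF(\rho)]}.
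$$

Let $n\to\infty$ and then $\delta\downarrow0$. $\Box$

**Theorem 4.2 (Converse theorem).** Under the same assumptions on the source and the channel, transmissibility at rate $r$ implies (4.1).

**Remark 4.1.** The direct and converse conditions of [3] differ in the sign of a vanishing term $\gamma_n$. Here the two conditions coincide. The reason is that the entropy spectrum of a nonuniform memoryless source spreads over a range of order at least $\sqrt n$, whereas Lemma 3.2 needs a margin of only $5\log n$. $\Box$

*Proof of Theorem 4.2:* Suppose that (4.1) fails. Then $G_r(s)\le AD(s)$ along a sequence $s\to0$, for some constant $A>0$. In particular $E_0(1)\le E_0(s)/s<\infty$.

Choose $\sigma\in(0,1/8]$ so small that $\delta=r^{-1}\log(1+\sigma^2)$ satisfies $A\delta\le\sigma/4$. Along the sequence put $n=\lfloor\delta/D(s)\rfloor$. Then $n\to\infty$ and $kD(s)\to\log(1+\sigma^2)$. Also $s=O(n^{-1/2})$ by Lemma 3.1, 1). The choice of $n$ gives

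$$
nE_0(t)\le rnF(t)+\sigma/4\qquad(0<t\le s). \tag{4.2}
$$

By Lemma 3.1, 3), there is a constant $p_0>0$ such that, eventually, a finite set of source words has probability at least $p_0$ and consists of words with self-information at least $(kF(s)+\sigma/2)/s$. Let $U$ be $V^k$ conditioned on this set. Since $F(s)\to0$ and $s\log p_0\to0$, every value of $U$ eventually has probability at most $e^{-c}$, where

$$
c=\frac{rnF(s)+\sigma/3}{s}.
$$

We verify the hypotheses of Lemma 3.2 with $B=1$. For $t\ge s$ and large $n$, (4.2) gives

$$
nC(t)\le nC(s)\le c-\frac{\sigma}{12s}\le c-5\log n.
$$

This proves (3.1) for $t\ge s$. It also proves (3.2), since eventually $s\le1/(4\log n)$. For $t<s$, (4.2) and Lemma 3.1, 2) give

$$
nE_0(t)\le t\,\frac{rnF(s)}s+r\delta+\frac\sigma4\le tc+1,
$$

which is (3.1).

Every code therefore has conditional error probability at least $p$ on the chosen set. Hence $\varepsilon_n(r)\ge p_0p$ for infinitely many $n$. $\Box$

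## 5 $\varepsilon$-Transmissibility Theorems

A stationary memoryless channel with abstract alphabets need not have the strong converse property (Augustin [15]). The following theorems assume neither this property nor finite capacity. In both, the source and the channel are stationary and memoryless, $0<H\le\infty$, and $e_n$ is defined by (3.7).

**Theorem 5.1 ($\varepsilon$-Direct theorem).** For every $\eta\in(0,1)$,

$$
\varepsilon_n(r)\le\mathbb E\,e_n((1+\eta)S_k)+o(1).
$$

In particular, the source is $\varepsilon$-transmissible at rate $r$ if $\limsup_n\mathbb E\,e_n((1+\eta)S_k)\le\varepsilon$ for some $\eta\in(0,1)$.

**Theorem 5.2 ($\varepsilon$-Converse theorem).** For every $\eta\in(0,1)$,

$$
\varepsilon_n(r)\ge\mathbb E\,e_n((1-\eta)S_k)-o(1).
$$

In particular, $\varepsilon$-transmissibility at rate $r$ implies $\limsup_n\mathbb E\,e_n((1-\eta)S_k)\le\varepsilon$ for every $\eta\in(0,1)$.

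**Remark 5.1.** The infimum over $P$ stands inside the expectation, so the input distribution depends on the self-information of the source word. This device is used in [8], [9]. The new point is Theorem 5.2, which shows that inputs with memory do no better, up to the factor $1\pm\eta$. We do not claim that this factor can be removed in general. $\Box$

*Proof of Theorems 5.1 and 5.2:* Put $M=\lfloor S_k\rfloor$. By the law of large numbers there is $\beta>0$ with $\Pr\{M\ge2\beta n\}\to1$.

For the direct part, choose $P_m$ attaining $e_n((1+\eta)m)$ to within $1/n$. Given a source word with $M=m$, let $X^n$ be i.i.d. with distribution $P_m$. By (2.2), except on an event of probability at most $e^{-\sqrt n}$,

$$
\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}\ge\sum_ji_{P_M}(X_j;Y_j)-\sqrt n.
$$

Apply (2.4) with $\gamma=\sqrt n$. If $M\ge2\beta n$ and $n$ is large, then $S_k+2\sqrt n\le(1+\eta)M$. This proves Theorem 5.1.

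For the converse, call $m$ *good* if $m\ge2\beta n$ and $\Pr\{M=m\}\ge e^{-\eta m/2}$. Then $M$ is good with probability tending to one. Conditioned on a good value $m$, the source has finitely many words, each with probability at most $e^{-(1-\eta/2)m}$. Lemma 3.3, with $\eta/4$ in place of $\eta$, bounds the conditional error probability from below by

$$
e_n\bigl((1-\eta/4)(1-\eta/2)m\bigr)-\theta_n .
$$

For large $n$ the argument of $e_n$ is at least $(1-\eta)(m+1)\ge(1-\eta)S_k$. Averaging over $m$ proves Theorem 5.2. $\Box$

## 6 A Separation Theorem of the Traditional Type

We now extract from (4.1) the number that replaces $C/H$.

**Theorem 6.1.** Let the source be stationary, memoryless and nonuniform. Let the channel be stationary and memoryless, with $0<C\le\infty$. If

$$
\lim_{s\downarrow0}\frac{\Pr\{h>1/s\}}{E_0(s)}=0, \tag{6.1}
$$

then

$$
r^*=\liminf_{s\downarrow0}\frac{E_0(s)}{F(s)}=\liminf_{s\downarrow0}\frac{C_{1/(1+s)}}{H_{1+s}}. \tag{6.2}
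$$

If (6.1) fails, then $r^*=0$.

**Remark 6.1.** If $H<\infty$, then $\Pr\{h>1/s\}=o(s)$. So (6.1) holds and (6.2) reduces to $C/H$. For infinite entropy, (6.1) is a separate requirement. It can fail even when the ratio in (6.2) has a positive limit, as Example 6.1 shows. $\Box$

*Proof of Theorem 6.1:* If $E_0(s)=\infty$ for some $s>0$, then this holds for all $s\in(0,1]$, and Theorem 4.1 gives $r^*=\infty$. Assume that $E_0$ is finite. Since $C>0$, we have $E_0(s)\ge sE_0(1)>0$.

We first show that (6.1) is equivalent to

$$
D(s)=o(E_0(s)). \tag{6.3}
$$

By (2.1), $D(s)\sim\operatorname{Var}(e^{-sh})$. For small $s$ this variance is at least $(\mathbb Ee^{-sh}-e^{-1})^2\Pr\{h>1/s\}$. So (6.3) implies (6.1).

Conversely, assume (6.1) and fix $\theta>0$. There is $u_0\ge1$ such that $u\Pr\{h>u\}\le\theta C(1/u)\le\theta C(s)$ whenever $u_0\le u\le1/s$. Then

$$
\operatorname{Var}(e^{-sh})\le\mathbb E\min(1,sh)^2=s^2\int_0^{1/s}2u\Pr\{h>u\}\,du\le s^2u_0^2+2\theta E_0(s),
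$$

and (6.3) follows.

Since $G_r(s)\le E_0(s)$, Theorem 4.2 shows that transmissibility at any positive rate implies (6.3). This proves the last assertion of the theorem.

Now assume (6.3). If $0<r<r'<\liminf E_0(s)/F(s)$, then $G_r(s)\ge(1-r/r')E_0(s)$ for small $s$. So (4.1) holds and the rate $r$ is achievable.

Conversely, suppose that $r$ is achievable, and fix $\theta\in(0,1)$. For small $s$ define $s'$ by $D(s')=\theta F(s)$, so that $s'\to0$ as $s\to0$. By (4.1), for small $s$ there is $\rho\le s'$ with

$$
E_0(\rho)\ge rF(\rho)+\frac r\theta D(s')=rF(\rho)+rF(s).
$$

If $\rho\le s$, then $E_0(s)\ge E_0(\rho)\ge rF(s)$. If $\rho>s$, then Lemma 3.1, 2) gives

$$
E_0(s)\ge\frac s\rho E_0(\rho)\ge r\,\frac s\rho F(\rho)\ge r(F(s)-D(\rho))\ge r(1-\theta)F(s).
$$

Thus $\liminf E_0(s)/F(s)\ge r$. $\Box$

**Corollary 6.1.** A stationary memoryless channel of positive capacity carries every nonuniform stationary memoryless source at some positive rate if and only if $\lim_{s\downarrow0}E_0(s)>0$.

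*Proof:* If the limit is positive, Theorem 6.1 gives $r^*=\infty$ for every such source. Otherwise choose $s_j\downarrow0$ with $E_0(s_j)\le2^{-j}$. For each $j\ge1$, spread probability $2^{-j}$ evenly over a new finite set of more than $e^{1/s_j}$ letters. The resulting source violates (6.1). $\Box$

**Example 6.1 (Heavy tails on both sides).** Let $0<a,b\le1$, and let $P_V(v)$ be proportional to $1/(v\log^{1+a}v)$ for $v\ge2$. Then $\Pr\{h>u\}\sim Au^{-a}$ for a constant $A>0$. Let the channel be $Y=X+\Theta\pmod 1$, where $\Theta$ has density

$$
f(z)=\frac{b}{z\log^{1+b}(e/z)}\qquad(0<z<1).
$$

The variable $Z=\log f(\Theta)$ is bounded below and satisfies $\Pr\{Z>u\}\sim u^{-b}$. We have

$$
E_0(\rho)=-(1+\rho)\log\mathbb Ee^{-\rho Z/(1+\rho)}.
$$

Jensen's inequality gives the upper bound. Inputs uniform on $m$ equally spaced points approach it as $m\to\infty$, because the corresponding averages of translates of an $L^p$ function converge in $L^p$ to its mean.

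The Abelian theorem for Laplace transforms [16, Chapter XIII] gives $F(s)\sim A\Gamma(1-a)s^a$ if $a<1$, and $F(s)\sim As\log(1/s)$ if $a=1$. The same holds for $E_0$ with $(A,a)$ replaced by $(1,b)$. In all cases $H=C=\infty$, and Theorem 6.1 yields

$$
r^*=\begin{cases}\infty,&b<a,\\ 1/A,&a=b=1,\\ 0,&b>a\ \text{ or }\ a=b<1.\end{cases}
$$

For $a=b<1$ we can also find the limiting error probability. Here $i_P=Z-\log q_P(Y)$. Using (2.2) for the lower bound and the equally spaced inputs for the upper bound, we get

$$
\Pr\Bigl\{\sum_jZ_j\le c-\sqrt n\Bigr\}-e^{-\sqrt n}\le e_n(c)\le\Pr\Bigl\{\sum_jZ_j\le c\Bigr\}.
$$

Both $n^{-1/a}\sum_jZ_j$ and $(rAn)^{-1/a}S_k$ converge in distribution to the same positive stable law of index $a$. Let $\Xi_1,\Xi_2$ be independent variables with this law. Letting $\eta\downarrow0$ in Theorems 5.1 and 5.2 gives

$$
\varepsilon_n(r)\to\varepsilon:=\Pr\{(\Xi_1/\Xi_2)^a\le rA\}.
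$$

By Lamperti's formula [17], $(\Xi_1/\Xi_2)^a$ has density $\sin(\pi a)/[\pi a(x^2+2x\cos\pi a+1)]$ on $(0,\infty)$. Integration gives $\pi a\varepsilon=\arg(1+rAe^{i\pi a})$, that is,

$$
r=\frac1A\cdot\frac{\sin(\pi a\varepsilon)}{\sin(\pi a(1-\varepsilon))}.
$$

Thus the limiting error probability lies strictly between zero and one at every positive rate. $\Box$

**Example 6.2 (Two channels of rate zero with infinite joint rate).** Consider a channel whose input is an infinite binary sequence and whose output consists of its first $L$ digits, where $L$ is random and independent of the input. Then $E_0(\rho)=-\log\mathbb E2^{-\rho L}$. Indeed, every distribution $p$ on $\{0,1\}^l$ has $\sum_yp(y)^{1+\rho}\ge2^{-\rho l}$, and inputs uniform on long prefixes approach the resulting bound.

Let $\Pr\{L\ge u\}=u^{-1/3}$ for integers $u\ge1$. Put $u_0=1$, $u_1=2$ and $u_{j+1}=u_j^6$ for $j\ge1$. Let $L_0=L$ if $L\in[u_j,u_{j+1})$ for an even $j$, and $L_0=0$ otherwise. Let $L_1=L-L_0$. The laws of $L_0$ and $L_1$ define two channels, both of infinite capacity. Take the source of Example 6.1 with $a=1/2$.

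Each $L_i$ avoids $[u_j,u_{j+1})$ for infinitely many $j\ge1$. For these $j$ and $s=u_j^{-3}$,

$$
\mathbb E[1-2^{-sL_i}]\le su_j+u_{j+1}^{-1/3}=2s^{2/3}.
$$

So (6.1) fails, and $r^*=0$ for each channel.

Now use the two channels independently in parallel. Product inputs give

$$
E_0(s)\ge\mathbb E[1-2^{-sL_0}]+\mathbb E[1-2^{-sL_1}]=\mathbb E[1-2^{-sL}],
$$

which is of order $s^{1/3}$. Hence $r^*=\infty$ for the parallel channel. For a source of finite entropy this cannot happen, since $r^*=C/H$ is then additive. $\Box$

**Example 6.3 (The critical rate for finite entropy).** Let the source be nonuniform and let $C=rH<\infty$. The function $\Delta(s)=sH-F(s)$ is positive and increasing for $s>0$, and

$$
G_r(s)\le r\Delta(s),\qquad D(s)=\Delta(2s)-2\Delta(s).
$$

Thus (4.1) requires $\Delta(2s)/\Delta(s)\to2$. If $\mathbb Eh^{1+\delta}<\infty$ for some $\delta\in(0,1]$, then $\Delta(s)=O(s^{1+\delta})$, which is incompatible with this limit. Such a source is therefore not transmissible at rate $C/H$ over any stationary memoryless channel, whatever its alphabets.

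Some moment assumption is needed for this conclusion. If $\Pr\{h>u\}\sim A/(u\log^2u)$, then

$$
\Delta(s)=s\int_0^\infty(1-e^{-su})\Pr\{h>u\}\,du+O(s^2)\sim\frac{As}{\log(1/s)},
$$

so $D(s)=o(\Delta(s))$. A channel with finite alphabets has $E_0(s)=sC-O(s^2)$, and hence $G_r(s)\ge r\Delta(s)-O(s^2)$. Condition (4.1) holds, and this source is transmissible at exactly the rate $C/H$. The mechanism is that of Feller's unfavorable "fair" game [18]. $\Box$
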